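\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{cleveref}
\setlist{topsep=3pt,itemsep=2pt,parsep=0pt,leftmargin=1.8em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\fat}{fat}
\newcommand{\E}{\mathbb E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
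\newcommand{\calD}{\mathcal D}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\calT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sample}{\mathsf{Preview}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\PROD}{\ensuremath{\mathsf{PROD}}}

\title{A Class-by-Class Characterization of\\ Online Learning with a Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
In the preview model of Livni and Singla, an adversary fixes $T$ labeled examples, the learner sees a random $p$-fraction of them in advance, and the rest arrive in the adversary's order. The hardest classes of VC dimension $d$ have regret $\Theta(d/p+\sqrt{dT})$. We determine the regret of \emph{every} class. We introduce dimensions $L_0\ge L_1\ge\cdots$, which descend from the Littlestone dimension to the VC dimension, and prove that the minimax regret is
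\[
\sup_{n\le T}\sqrt{n\cdot\min\{n,L_{\lfloor pn\rfloor}\}}
\]
up to a factor $O(\ln^3(ed))$. This factor does not depend on $T$, on $p$, or on the Littlestone dimension.

\smallskip

Up to the same factor, each class has an integer $\kappa=O(d)$ such that its regret is $\kappa/p+\sqrt{dT}$ for all sufficiently large previews. A preview as large as the Littlestone dimension gives the statistical rate at every horizon, and the labels of the preview help for no class. We also characterize the regret of every bounded real-valued class under the absolute loss, up to logarithms in $T$. The main new step uses the preview to recognize online a small set of rounds that contains almost all mistakes of a predictor.
\end{abstract}

{\small\tableofcontents}
\newpage

\section{Introduction}

The two classical theories of binary prediction both give an answer for each hypothesis class $\calH$ separately. With i.i.d.\ examples, the optimal regret over $T$ rounds has order $\sqrt{\VC(\calH)\,T}$. With adversarial examples it has order $\sqrt{\Ldim(\calH)\,T}$, where $\Ldim$ is the Littlestone dimension \cite{Lit88,BPS09,ABD21}. (Both rates are capped at $T$.) The two dimensions can be arbitrarily far apart. Thresholds on $N$ points have VC dimension one and Littlestone dimension about $\log_2N$.

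\paragraph{The Preview Model.}
Livni and Singla \cite{LS26} introduced a model between these two. An oblivious adversary fixes $T$ labeled examples. The learner is shown $m=pT$ of them, chosen uniformly at random, and then predicts the others in their original order. They proved that every class of VC dimension $d$ has regret $O(d/p+\sqrt{dT})$, and that this is tight for a product of $d$ threshold classes.

Their theorem identifies the hardest class of each VC dimension. It leaves open what a preview is worth for a given class, that is, which parameter plays the role of the VC and Littlestone dimensions in this model. A first guess is that the regret is the smaller of $d/p+\sqrt{dT}$ and $\sqrt{\Ldim(\calH)T}$. This already fails for thresholds. On $2^{\sqrt T}$ points and with $m=T^{1/4}$, both expressions have order $T^{3/4}$, whereas we will see that the regret is $\Theta(T^{5/8})$.

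\subsection{Our Results}

We measure how long a realizable sequence can stay unpredictable to a learner that sees its past and also $k$ of its examples chosen at random. Labels are $\pm1$.

\begin{definition}[Veiled dimensions]\label{def:veil}
Fix integers $k\ge0$ and $\ell\ge1$. A \emph{query} is a pair $(t,S)$ with $t\in[\ell]$, $S\subseteq[\ell]\setminus\{t\}$ and $|S|=\min\{k,\ell-1\}$. Two labeled sequences of length $\ell$ are \emph{twins} at $(t,S)$ if they have the same labeled examples at the positions in $[t-1]\cup S$, and the same instance with opposite labels at position $t$.

Let $V$ be a finite nonempty multiset of $\calH$-realizable sequences of length $\ell$. For each query, take the largest fraction of $V$ that can be covered by disjoint pairs of twins. If these fractions average at least $1/2$, then $V$ is a \emph{$k$-veiled family of depth $\ell$}. We let $L_k(\calH)$ be the supremum of the depths of $k$-veiled families, or $0$ if there are none.
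\end{definition}

The branches of a Littlestone tree form a $0$-veiled family. The labelings of a shattered set form a $k$-veiled family for every $k$. In fact $L_0=\Theta(\Ldim(\calH))$, and $L_k=\Theta(d)$ for all $k\ge8d$ (\Cref{lem:basic}). The values in between determine the minimax regret $\Reg(\calH,T,p)$. Put
\[
R(\calH,T,p):=\sup_{0<n\le T}\sqrt{n\cdot\min\{n,\,L_{\lfloor pn\rfloor}(\calH)\}}.
\]

\begin{theorem}[Binary characterization]\label{thm:main}
There are universal constants $c,C>0$ such that, for every binary class $\calH$ of VC dimension $1\le d<\infty$ and every preview size $1\le pT\le T/2$,
\[
c\,R(\calH,T,p)~\le~\Reg(\calH,T,p)~\le~C\ln^3(ed)\,R(\calH,T,p).
\]
The learner in the upper bound does not use the labels of the preview.
\end{theorem}

The formula describes a near-optimal adversary. It attacks during $n$ rounds, of which about $pn$ are previewed. In these rounds it forces the usual regret $\sqrt{n\cdot\text{dimension}}$, with the dimension that survives $pn$ previewed examples.

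The gap between the bounds depends only on $d$. So the theorem remains informative for a fixed class as $T$ and $1/p$ grow, and in that regime a single integer suffices. Let
\[
\kappa(\calH):=\min\{k: L_k(\calH)<\infty\}.
\]
This number is at most $8d$, and it is zero exactly when $\Ldim(\calH)$ is finite. Below, $\approx$ denotes equality up to a factor $O(\ln^3(ed))$.

\begin{corollary}[The preview term of a fixed class]\label{cor:kappa}
Let $\kappa=\kappa(\calH)$. Whenever $pT\ge L_\kappa(\calH)$,
\[
\Reg(\calH,T,p)~\approx~\frac{\kappa}{p}+\sqrt{dT}.
\]
\end{corollary}

We also obtain the joint dependence on the two classical dimensions.

\begin{corollary}[VC and Littlestone dimensions together]\label{cor:joint}
Let $1\le d\le T$ and $d\le L\le\infty$. The largest regret of a class with $\VC(\calH)\le d$ and $\Ldim(\calH)\le L$ is
\[
\approx~\sqrt{dT}+\min\Big\{T,\ \sqrt{LT},\ \frac dp,\ \sqrt{\frac{dL}{p}}\Big\}.
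\]
Every class of VC dimension one has regret $\Theta\big(\sqrt T+\min\{1/p,\sqrt{\Ldim(\calH)/p}\}\big)$.
\end{corollary}

The last term in the minimum is new, and it equals $\sqrt{dT\cdot L/m}$. Hence $L$ unlabeled previewed examples give the statistical rate, up to the factor $\ln^3(ed)$, however long the sequence is. The bound of \cite{LS26} needs $\sqrt{dT}$ examples for this.

One might expect $\kappa(\calH)$ to count the independent binary searches inside $\calH$, since these produce the term $d/p$ in \cite{LS26}. It does not. Say that $\calH$ \emph{contains the product} of two classes on disjoint subsets of its domain if every pair of their hypotheses has a common extension in $\calH$.

\begin{proposition}[A different obstruction]\label{prop:secret}
For every $d\ge2$ there is a class with $\VC(\calH)\le d$ and $\kappa(\calH)\ge d$ that contains no product of two classes of Littlestone dimension at least $d$.
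\end{proposition}

Finally we treat predictions and labels in $[0,1]$ under the absolute loss. Rounding a class to the grid $\Gamma=\{0,1/T,\dots,1\}$ changes its regret by at most one, so let $\calF\subseteq\Gamma^{\calX}$. For $\gamma>0$, define a partial binary class $\calF_\gamma$ on the triples $(x,u,v)$ with $u,v\in\Gamma$ and $v-u\ge\gamma$. A function $f\in\calF$ labels such a triple $-1$ if $f(x)=u$ and $+1$ if $f(x)=v$, and is undefined on it otherwise. \Cref{def:veil} applies to partial classes without change.

\begin{theorem}[Real-valued characterization]\label{thm:real}
Let $\calF\subseteq\Gamma^\calX$, let $1\le pT\le T/2$, and put $R^{\rm abs}=\sup_{\gamma>0}\gamma\,R(\calF_\gamma,T,p)$. Then
\[
c\,R^{\rm abs}~\le~\Reg(\calF,T,p)~\le~C\ln^4(eT)\,(1+R^{\rm abs}).
\]
\end{theorem}

\begin{corollary}\label{cor:fat}
Fix $\alpha>0$. The largest regret of a $[0,1]$-valued class with fat-shattering dimension $\fat_\gamma\le\gamma^{-\alpha}$ at all scales is $\widetilde\Theta\big(\sqrt T+T\,(pT)^{-\min\{1,1/\alpha\}}\big)$.
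\end{corollary}

Thus a polynomially small preview rate achieves the statistical rate for all such classes exactly when $\alpha<2$.

\subsection{Our Techniques}

The lower bound repeats the examples of a veiled family with noisy labels. For the upper bound we build, at each scale $n$, a small family of experts, one of which disagrees with the comparator in $O(n)$ rounds. We combine the scales by the chained aggregation of \cite{LS26}. The new work is in building the families.

\paragraph{From the dimension to a weak learner.}
By minimax duality, sequences longer than $L_k$ can be predicted with constant advantage from their past and $k$ random examples. Given weights on the rounds, we apply this predictor to a weighted sample of $L_k+1$ rounds. Only $k$ of these have to be previewed, because the others are needed only after they have arrived. Boosting then gives experts that are described by about $L_k$ sampled rounds and need a preview rate of about $k/n$.

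\paragraph{Describing a sample cheaply.}
Naming a round costs $\ln T$. Instead we select the rounds by rejection sampling from a random list known to the learner. If the weights are spread over $n$ rounds inside a known set of $N$ rounds, each sample then costs about $\ln(N/n)$. With $N=T$ this still loses a power of $\ln(pT)$ at the critical scale $n\approx1/p$. For a fixed class, such a loss would hide $\kappa(\calH)$ entirely.

\paragraph{Locating the mistakes.}
We therefore reduce $N$ to $\mathrm{poly}(d)/p$ at that scale. To do so we boost a predictor until its total \emph{exponential} loss is $\mathrm{poly}(d)/p$. Its mistakes are then mostly confined to the few rounds where its confidence is low. The obstacle is that the exponential weights of the mistakes may concentrate on rounds that the preview misses. The weights of the correct rounds are at most one, so the preview does represent those. A hybrid argument shows that this is enough. Past mistakes and \emph{future correct rounds} together give a test that tells the present mistakes from the present correct rounds.

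\paragraph{From binary to real-valued.}
We boost comparisons between candidate values at each margin $\gamma$, and then merge the margins by successive clipping.

\subsection{Discussion}

\Cref{def:veil} concerns realizable sequences and a constant error rate, and it mentions neither $T$ nor $p$. Like the DS dimension \cite{DS14}, it is witnessed by finite families that need not be cubes or trees. It may be hard to compute, and our learners are not computationally efficient.

We do not know the right power of $\ln(ed)$ in \Cref{thm:main}. For the hardest classes of a given VC dimension, the bound of \cite{LS26} is sharper by this factor. We also leave open a class-by-class result for infinite label spaces, where an expert can no longer guess the labels of its sample.

\subsection{Further Related Work}

The preview model builds on online algorithms with a sample \cite{KNR20,AFGS22}. Other ways to obtain VC-type online bounds include random order \cite{BCC25} and access to a simulator \cite{VSGR26}. For adversaries that must draw from a given family of distributions, Blanchard and Kpotufe \cite{BK25} characterize learnability for each class, and Blanchard, Shetty and Rakhlin \cite{BSR26} characterize the families under which all VC classes are learnable. Class-dependent mistake bounds are also known when all instances are revealed in advance \cite{HMS23,CHMS25}. These results do not cover a partial preview of an arbitrary sequence.

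Experts that simulate a realizable learner from a short description go back to \cite{BPS09}. Alon et al.\ \cite{ABD21} removed the resulting logarithm by chaining randomized covers, and our random lists serve the same purpose. See \cite{AB26} for the optimal multiclass bound without a preview. We also use exponential-loss boosting \cite{FS97} with weights kept smooth, in the spirit of \cite{Ser03}, boosting as compression \cite{DMY16}, and rejection sampling as a code \cite{HJMR10}. Goel et al.\ \cite{GHMS23} use shattering of random tuples from a known distribution to decide when to abstain, which is related in purpose to our localization step. \Cref{prop:secret} uses replicated secret sharing \cite{ISN87}, and the triples in $\calF_\gamma$ follow Simon's notion of shattering \cite{Sim97}.

\section{Model and Preliminaries}\label{sec:model}

An oblivious adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$. A uniformly random set $\Sample\subseteq[T]$ of size $m=pT$ is revealed, with its positions, instances and labels. We assume $1\le m\le T/2$. The rounds in $\Real=[T]\setminus\Sample$ then arrive in order. In each of them the learner sees $x_t$, predicts, and sees $y_t$. Let $\loss_I$ be the total loss on $I\subseteq[T]$, and let $h^\star$ minimize $\loss_{[T]}$ over $\calH$, with ties broken before the preview is drawn. As in \cite{LS26},
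\[
\Reg(\calH,T,p):=\inf_{\calA}\ \sup_{(x_t,y_t)_t}\ \E\big[\loss_\Real(\calA)-\loss_\Real(h^\star)\big].
\]
For every $h\in\calH$ chosen before the preview,
\begin{equation}\label{eq:comparator}
\E\loss_\Real(h^\star)=(1-p)\loss_{[T]}(h^\star)\le\E\loss_\Real(h).
\end{equation}
A random sign with mean $r\in[-1,1]$ differs from $y\in\{\pm1\}$ with probability $|r-y|/2$. So we may use the absolute loss in the binary case too. All implicit constants are universal.

\subsection{Veiled Dimensions}

The \emph{view} of a sequence at a query $(t,S)$ consists of $t$, $S$, the labeled examples at the positions in $[t-1]\cup S$, and the instance at position $t$. A \emph{predictor} is a possibly randomized map from views to labels.

We use the one-inclusion predictor \cite{HLW94}. On any realizable sample from a class of VC dimension $d$, at most $2d$ of its leave-one-out predictions are wrong. This also holds for partial classes \cite{AHHM21}.

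\begin{lemma}\label{lem:basic}
Let $\calH$ be a total or partial class of VC dimension $d$.
\begin{enumerate}[label=(\alph*)]
\item A family is $k$-veiled if and only if every predictor errs with probability at least $1/4$ on a uniform member and an independent uniform query.
\item $L_k$ is nonincreasing in $k$. There is a $k$-veiled family of every finite depth $1\le\ell\le L_k$.
\item $\Ldim(\calH)\le L_0\le4\Ldim(\calH)$. Also $L_k\ge d$ for all $k$, and $L_k\le8d$ for $k\ge8d$.
\item If $\ell>L_k$, there is a map $P$ from views to $[-1,1]$ such that $\E_{(t,S)}[y_t\,P(\mathrm{view})]\ge1/2$ for every realizable sequence of length $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the members with a given view, the best prediction errs on those with the minority label. A largest set of disjoint twin pairs covers exactly twice as many members.

(b) A predictor may ignore a random element of $S$, which gives monotonicity. Now let $V$ be $k$-veiled of depth $\ell'>\ell$, and replace each member by all its subsequences of length $\ell$. Given a uniform query $(t,S)$ for $V$, choose a uniform $S'\subseteq S$ of size $\min\{k,\ell-1\}$, and extend $S'\cup\{t\}$ uniformly to a set of $\ell$ positions. This gives a uniform subsequence with a uniform query, whose view is determined by the original view. By (a), the new family is $k$-veiled.

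(c) The lower bounds come from Littlestone trees and shattered sets, where every query has a perfect matching of twins. The Standard Optimal Algorithm \cite{Lit88} makes at most $\Ldim(\calH)$ mistakes on a realizable sequence, so $L_0\le4\Ldim(\calH)$ by (a). If $k\ge8d$ and $\ell>8d$, then one-inclusion on $S\cup\{t\}$ errs with probability at most $2d/(8d+1)<1/4$.

(d) Fix finitely many realizable sequences of length $\ell$. By (a), every rational distribution on them admits a predictor with error below $1/4$. By continuity, every distribution admits one with error at most $1/4$. The minimax theorem gives a map $P$ that works for all these sequences. Each sequence imposes a closed condition on $P$ in the compact space $[-1,1]^{\rm views}$, so some $P$ works for every sequence.
\end{proof}

\subsection{Experts and Chained Aggregation}

An \emph{expert} outputs a number $g_t$ in each round $t\in[T]$. It may use $x_1,\dots,x_t$, the positions and instances of the preview, and the learner's private randomness. It never sees a label.

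We construct experts through an \emph{encoder}, which knows all the instances and the comparator and may randomize. The encoder writes \emph{advice} for a fixed decoding procedure. We say that the advice has \emph{length} $B$ if it has at most $e^B$ possible values. By trying all values, the learner obtains at most $e^B$ experts, one of which is the encoder's. Malformed advice is decoded as a constant expert.

We will use the \PROD{} algorithm \cite{CMS07}. With $N$ experts, losses in $[-1,1]$ and rate $0<\eta\le1/2$, its regret to each expert is at most $(\ln N)/\eta$ plus $\eta$ times that expert's sum of squared losses. The next lemma is the aggregation step of \cite{LS26}.

\begin{lemma}[Chained aggregation]\label{lem:chain}
Let $g^0$ be an expert. For $j\in[J]$, let $\calD_j$ be a finite family of experts with values in $[-\tau_j,\tau_j]$, and let $0<\eta_j\le1/2$. There is a learner whose predictions $r_t$ satisfy, for all choices of $\Delta^j\in\calD_j$,
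\[
\sum_{t\in\Real}\Big(|r_t-y_t|-\Big|g^0_t+\sum_j\Delta^j_t-y_t\Big|\Big)
\le\sum_j\Big(\frac{\tau_j\ln|\calD_j|}{\eta_j}+\frac{\eta_j}{\tau_j}\sum_{t=1}^T(\Delta^j_t)^2\Big).
\]
\end{lemma}

\begin{proof}
Run one copy of \PROD{} on each $\calD_j$, and let $\bar\Delta^j_t$ be its weighted average. Let $r_t$ be the projection of $z_t=g^0_t+\sum_j\bar\Delta^j_t$ onto the interval of labels. Put $s_t=\sign(z_t-y_t)$, and give $\Delta\in\calD_j$ the loss $s_t\Delta_t/\tau_j$. By convexity, the summand on the left is at most $\sum_js_t(\bar\Delta^j_t-\Delta^j_t)$. Now apply the \PROD{} bound to each $j$.
\end{proof}

\subsection{Sampling and Boosting}

From the preview, the learner can generate a list of $m$ previewed rounds that is, unconditionally, i.i.d.\ uniform on $[T]$ \cite{LS26}. Indeed, if we draw such a list first and extend its entries uniformly to an $m$-set, that set is uniform. So the learner can draw the list from its conditional law given the set. We call this list the \emph{preview stream}. An \emph{auxiliary stream} is a list of i.i.d.\ uniform indices that the learner draws independently of everything else.

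\begin{lemma}[Sampling from a stream]\label{lem:sample}
Let $0<\mu\le N$, and let $w_1,\dots,w_j$ be distributions on $[N]$ whose point masses are at most $1/\mu$. Using a fixed number, at most $5jN/\mu$, of fresh entries of a uniform stream on $[N]$, the encoder can select $j$ entries with success probability at least $3/4$. Given success, they are independent with laws $w_1,\dots,w_j$. Advice of length $j\ln(5eN/\mu)$ identifies them.
\end{lemma}

\begin{proof}
While seeking the $i$th sample, accept an entry $u$ with probability $\mu w_i(u)$. Each entry is accepted with probability $\mu/N$. The accepted values have the required law and are independent of the acceptance times. By Markov's inequality, $A=\lceil4jN/\mu\rceil$ entries suffice with probability at least $3/4$. Finally $\binom Aj\le(5eN/\mu)^j$.
\end{proof}

Sampling needs weights that are spread out, so our boosting process discards heavy rounds. Its input is a set of at most $N$ \emph{items}. Each item $u$ belongs to one round and has a sign $a_u$. In \Cref{sec:binary} the items are just the rounds. The parameters are a target $0<N'\le N$, a spread $\nu>0$ and an edge $0<\theta\le1$. Put
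\[
\lambda=\theta^2/4,\qquad N_s=N(1-\lambda/2)^{s/2},\qquad s_*=\min\{s:N_s\le N'\}.
\]
Start with scores $F=0$. The weight of an item is $\exp(-a_uF_u)$, and the weight of a round is the total weight of its items. Step $s=0,\dots,s_*-1$ is as follows.
\begin{enumerate}
\item Permanently discard every round of weight more than $N_s/\nu$.
\item If the remaining weight is at least $N_s/2$, the step is \emph{active}. In that case let $w$ be the normalized remaining weights. Add $\theta\varphi/4$ to $F$, where $\varphi$ is a random $[-1,1]$-valued function with $\E\sum_uw(u)a_u\varphi(u)\ge\theta$ given the earlier steps.
\end{enumerate}
In an active step, every round has $w$-mass at most $2/\nu$. Also
\begin{equation}\label{eq:steps}
s_*\le\Big\lceil\frac4\lambda\ln\frac N{N'}\Big\rceil,\qquad\sum_{s<s_*}\frac1{N_s}\le\frac4{\lambda N'}.
\end{equation}
The process is run by the encoder. To compute $F$, an expert needs only the functions $\varphi$. It does not need the weights or the discarded rounds.

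\begin{lemma}[Boosting with discards]\label{lem:boost}
The final remaining weight $W$ satisfies $\E W^2\le N'^2$. The expected number of discarded rounds is at most $2\nu\ln(eN/N')$.
\end{lemma}

\begin{proof}
Let $W_s$ be the remaining weight at the start of step $s$, and $Q_s$ the weight discarded in that step. In an active step, Jensen's inequality and $e^{-z}\le1-z+z^2$ for $|z|\le1$ give, conditionally on the earlier steps,
\[
\E W_{s+1}^2\le(W_s-Q_s)^2\;\E\sum_uw(u)e^{-\theta a_u\varphi(u)/2}\le(1-\lambda)(W_s-Q_s)^2.
\]
In an inactive step, $W_{s+1}=W_s-Q_s<N_s/2$. Hence $\E W_{s+1}^2\le(1-\lambda)\E W_s^2+\lambda N_s^2/4$, and $\E W_s^2\le N_s^2$ follows by induction.

The same two cases give $\E W_{s+1}\le\E W_s-\E Q_s$. Put $b_s=\E W_s/N_s\in[0,1]$. Since $N_{s+1}\ge(1-\lambda/2)N_s$, we get $\E Q_s/N_s\le b_s-b_{s+1}+\lambda/2$. Step $s$ discards at most $\nu Q_s/N_s$ rounds. So the expected total is at most $\nu(1+\lambda s_*/2)\le2\nu\ln(eN/N')$.
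\end{proof}

\section{Binary Classification}\label{sec:binary}

For the upper bound, fix the instances $x_1,\dots,x_T$ and any $h\in\calH$, and put $a_t=h(x_t)$. A \emph{mistake} of an expert $g$ is a round with $g_t\ne a_t$. We take $\sign(0)=+1$. A set of rounds is \emph{recognizable} if its indicator is an expert.

We first show how to predict well inside a recognizable set, and then how to find a small such set. The two constructions use disjoint parts of the preview stream, and every boosting step uses fresh entries of each stream.

\subsection{Refinement}

\begin{lemma}[Refinement]\label{lem:refine}
There is a constant $0<c_0\le1$ with the following property. Let $1\le n\le N\le T$ and $\Lambda=\ln(eN/n)$. Let $k\le c_0pn/\Lambda^2$ satisfy $1\le L_k<\infty$. Let $Z$ be a recognizable set of at most $N$ rounds. Using at most $m/2$ entries of the preview stream, independent of $Z$, and advice of length
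\[
O\big(\Lambda^2L_k+\Lambda\min\{k,L_k\}\ln(eT/n)\big),
\]
the encoder can specify an expert with at most $3n$ expected mistakes in $Z$.
\end{lemma}

\begin{proof}
Boost on $Z$ with size bound $N$, target $n$, spread $\nu=n/\Lambda$ and edge $\theta=1/4$. Output $\sign(F_t)$. A mistake in a remaining round has weight at least one. So \Cref{lem:boost} bounds the expected number of mistakes by $n+2n$. It remains to implement an active step with weights $w$.

Let $\ell=L_k+1$ and $k'=\min\{k,L_k\}$, and take $P$ from \Cref{lem:basic}(d). Use \Cref{lem:sample} with $\mu=\nu/2$ to draw $\ell-1$ independent rounds from $w$. Take $k'$ of them, the \emph{hints}, from the preview stream. Take the others from an auxiliary stream on $[N]$, in which $i$ stands for the $i$th round of $Z$. If either sampling fails, put $\varphi=0$. Both succeed with probability at least $1/2$.

On success, sort the sampled rounds by time, breaking ties uniformly, and label them by $h$. For $t\in Z$, insert $x_t$ into this list at its place in time, choosing uniformly if several places are possible. Consider the query formed by the position of $x_t$ and the positions of the hints. Let $\varphi(t)$ be the value of $P$ on its view, averaged over the place of insertion.

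Suppose that $t$ is drawn from $w$ independently. Then the $\ell$ rounds are i.i.d., so the query is uniform given the sorted sequence. That sequence is realizable. Thus the expected edge is at least $1/2$ on success, and at least $1/4$ overall.

The advice records whether $\varphi=0$, the selected stream entries, their labels, and which places of the sorted list hold hints. In round $t$ the expert can identify the sampled rounds up to time $t$, and it knows their instances. It also knows the instances of all hints. So it can compute $\varphi(t)$.

One step needs advice of length $O(\ell\ln(eN/\nu)+k'\ln(eT/\nu))=O(L_k\Lambda+k'\ln(eT/n))$. It reads at most $10kT\Lambda/n$ entries of the preview stream. There are $O(\Lambda)$ steps by \eqref{eq:steps}. This gives the advice bound, and at most $m/2$ entries are read if $c_0$ is small enough.
\end{proof}

\subsection{Localization}

In the next lemma, the important point is that $N/n$ is bounded in terms of $d$ and $pn$ alone.

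\begin{lemma}[Localization]\label{lem:local}
There is a constant $C_0\ge1$ with the following property. Let $8\sqrt{dT}\le n\le T/d^6$, and put
\[
M=\min\big\{T,\max\{n,C_0d^6/p\}\big\},\qquad N=\min\big\{T,\lceil M^3/n^2\rceil\big\}.
\]
Using at most $m/2$ entries of the preview stream and advice of length $O(d^5\ln^2(eT/n))$, the encoder can specify an expert $g$ and a recognizable set $Z$ of at most $N$ rounds, such that $g$ has at most $6n$ expected mistakes outside $Z$.
\end{lemma}

\begin{proof}
Let $K=8d$. Boost on $[T]$ with size bound $T$, target $M$, spread $\nu=n/\ln(eT/n)$ and edge $\theta=1/(16K^2)$. Note that $\nu\ge n^2/T\ge8K$.

\smallskip\noindent\emph{Blocks.}
Consider an active step $s$ with weights $w$, and let $g_t=\sign(F_t)$ for the current scores. Call round $t$ \emph{right} if $g_t=a_t$, and \emph{wrong} otherwise. An interval of $b=\lfloor\nu/(8K)\rfloor\ge1$ rounds has $w$-mass at most $1/(4K)$. So we can split $[T]$ into consecutive blocks $I_1,\dots,I_K$, each of mass at least $3/(4K)$, by cutting at multiples of $b$. Let $w_i^+$ and $w_i^-$ be the masses of the right and the wrong rounds of $I_i$.

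If $|w_i^+-w_i^-|\ge1/(8K^2)$ for some $i$, then one of the functions $\pm g\mathbf 1_{I_i}$ has edge at least $\theta$, and we use it. Assume from now on that this fails for all $i$. Then $w_i^\pm\ge1/(4K)$. Let $\rho_i^+$ and $\rho_i^-$ be $w$ conditioned on the right and on the wrong rounds of $I_i$. A right round has weight at most one before normalization, and the total weight is at least $N_s/2$. Hence
\begin{equation}\label{eq:smooth}
\max_t\rho_i^\pm(t)\le\frac{8K}{\nu},\qquad\max_t\rho_i^+(t)\le\frac{8K}{N_s}.
\end{equation}

\smallskip\noindent\emph{The hybrid argument.}
Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. In experiment $j\in\{0,\dots,K\}$, independently draw $t_i\sim\rho_i^{\sigma_i}$ for $i\le j$ and $t_i\sim\rho_i^+$ for $i>j$. Say that the outcome \emph{fits} if the sample $(x_{t_i},\sigma_ig_{t_i})_{i\in[K]}$ is realizable by $\calH$.

In experiment $K$ the outcome always fits, since $\sigma_ig_{t_i}=a_{t_i}$. In experiment $0$ the signs are independent of the rounds. By the Sauer--Shelah lemma, the outcome then fits with probability at most $(8e)^d/2^{8d}\le1/2$. So for some $j$, the probability rises by at least $1/(2K)$ from experiment $j-1$ to experiment $j$. These two experiments coincide when $\sigma_j=+1$. Given $\sigma_j=-1$, the rise is therefore at least $1/K$.

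Draw $(\sigma_i,t_i)_{i\ne j}$ as in experiment $j$. For $t\in I_j$, let $\psi(t)\in\{0,1\}$ indicate that the outcome fits with $\sigma_j=-1$ and $t_j=t$. Put $\varphi(t)=-g_t\psi(t)$ on $I_j$, and $\varphi(t)=0$ elsewhere. Let $\bar\psi^\pm$ be the expectation of $\psi(t)$ over the draws and over $t\sim\rho_j^\pm$. Then $\bar\psi^--\bar\psi^+\ge1/K$, so
\[
\E\sum_tw(t)a_t\varphi(t)=w_j^-\bar\psi^--w_j^+\bar\psi^+\ge\frac{w_j^-}{K}-\frac1{8K^2}\ge\frac1{8K^2}.
\]

\smallskip\noindent\emph{Implementation.}
Apply \Cref{lem:sample} with the bounds \eqref{eq:smooth}. Draw the rounds $t_i$ with $i<j$ from an auxiliary stream on $[T]$, using $\mu=\nu/(8K)$. Draw those with $i>j$ from the preview stream, using $\mu=N_s/(8K)$. Put $\varphi=0$ on failure. This at most halves the expected edge, which remains at least $\theta$.

The advice records which case occurred, the index and endpoints of the chosen block, the selected entries, and the labels $\sigma_ig_{t_i}$. In a round $t\in I_j$, the rounds $t_i$ with $i<j$ have passed, and those with $i>j$ are previewed. The value $g_t$ is determined by the earlier steps. So an expert can compute $\varphi(t)$.

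One step needs advice of length $O(K\ln(eKT/\nu))$. This is $O(d\ln(eT/n))$, because $d\le T/n$. By \eqref{eq:steps} there are $O(d^4\ln(eT/n))$ steps, and the number of preview entries they read is at most
\[
\sum_{s<s_*}\frac{40K^2T}{N_s}=O\Big(\frac{d^6T}{M}\Big).
\]
If $M=T$ there are no steps. Otherwise $M\ge C_0d^6/p$, and this number is at most $m/2$ for large $C_0$.

\smallskip\noindent\emph{The set $Z$.}
Now let $F$ be the final scores and $g=\sign(F)$. Let $W$ be the final weight and $D$ the number of discarded rounds. \Cref{lem:boost} gives $\E W^2\le M^2$ and $\E D\le2n$. Put $Z^\circ=\{t:|F_t|\le\ln(M/n)\}$. Let $Z$ consist of the first $N$ rounds of $Z^\circ$, or all of them if there are fewer. This set is recognizable. There are three kinds of mistakes outside $Z$.
\begin{itemize}
\item Discarded rounds. There are at most $D$.
\item Remaining rounds outside $Z^\circ$. Such a mistake has weight above $M/n$, so there are at most $nW/M$.
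\item Remaining rounds in $Z^\circ\setminus Z$. Every round of $Z^\circ$ has weight at least $n/M$. If $W\le M^2/n$, then $Z^\circ$ has at most $M^3/n^2$ remaining rounds, so $|Z^\circ\setminus Z|\le D$. Otherwise we bound the number of these mistakes by $W\le nW^2/M^2$.
\end{itemize}
The expected total is at most $\E[2D+nW/M+nW^2/M^2]\le6n$.
\end{proof}

\subsection{Proof of the upper bound in \Cref{thm:main}}

Write $R=R(\calH,T,p)$ and $\omega=\ln(ed)$. The definition of $R$ gives
\begin{equation}\label{eq:R}
R<n'\le T\quad\Longrightarrow\quad L_{\lfloor pn'\rfloor}\le R^2/n'.
\end{equation}
Let $n_{\min}=C_1\omega^2R$ for a large constant $C_1$. If $n_{\min}>T/2$, every learner meets the bound. Otherwise $R<T$. Since $R\ge\sqrt{T\min\{T,d\}}$, we then have $R\ge\sqrt{dT}$. We run \Cref{alg:main}.

\begin{algorithm}[ht]
\caption{$\mathsf{LocalizedChaining}$}\label{alg:main}
\begin{algorithmic}[1]
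\State Let $n_j=T/2^j$, and let $J$ be the last index with $n_J\ge n_{\min}$.
\State Let $\calG_0$ consist of the constant expert $g^0=+1$.
\For{$j=1,\dots,J$, with $n=n_j$}
\State Let $\calG_j$ contain one expert for each value of the advice in the following construction.
\If{$n>T/d^6$}
\State Refine (\Cref{lem:refine}) with $Z=[T]$, $N=T$ and $k=\lfloor c_0pn/\Lambda^2\rfloor$.
\Else
\State Localize (\Cref{lem:local}) to obtain $g$, $Z$ and $N$.
\State If $n<C_0d^6/p$, replace $g$ on $Z$ by a refinement with $k=\lfloor c_0pn/\Lambda^2\rfloor$.
\EndIf
\EndFor
\State Run the learner of \Cref{lem:chain} with $\calD_j=\{g-g':g\in\calG_j,\ g'\in\calG_{j-1}\}$ and $\tau_j=2$.
\end{algorithmic}
\end{algorithm}

Let $B_j$ be the bound that the two lemmas give on the advice length at scale $n_j$, and put $B_0=0$. We claim that each $L_k$ used by the algorithm is finite, and that
\begin{equation}\label{eq:sum}
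\max_j\sqrt{n_jB_j}=O(\omega^2R),\qquad\sum_j\sqrt{n_jB_j}=O(\omega^3R),
\end{equation}
with constants that do not depend on $C_1$.

First consider the scales $n\le T/d^6$. By \Cref{lem:basic}(c), $\min\{k,L_k\}\le8d$. So the localization advice and the second term in \Cref{lem:refine} are together $O(d^5\ln^2(eT/n))$. Their contribution to the sum is of order
\[
\sum_{n_j\le T/d^6}\sqrt{n_jd^5}\,\ln(eT/n_j)=O\big(\omega\sqrt{T/d}\big)=O(R).
\]
At the other scales $\Lambda=\ln(eT/n)$, so the second term in \Cref{lem:refine} is at most the first.

It remains to bound the term $\Lambda^2L_k$ at the scales where we refine. At such a scale, either $n>T/d^6$, or $n<C_0d^6/p$ and $N/n\le2(C_0d^6/(pn))^3$. There are two cases.
\begin{itemize}
\item Suppose $n\ge1/(2p)$. There are $O(\omega)$ such scales, and each has $\Lambda=O(\omega)$. For large $C_1$ we have $c_0n/\Lambda^2>R$. Then \eqref{eq:R} gives $L_k\le R^2\Lambda^2/(c_0n)$. Hence $\sqrt{n\Lambda^2L_k}=O(\omega^2R)$.
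\item Suppose $n<1/(2p)$. Then $k=0$ and $\Lambda=O(\omega+\ln(1/(pn)))$. Since $R<n<1/(2p)\le T$, \eqref{eq:R} gives $L_0\le2pR^2$. Hence $\sqrt{n\Lambda^2L_0}\le R\Lambda\sqrt{2pn}$. These terms sum to $O(\omega R)$.
\end{itemize}
This proves \eqref{eq:sum}.

Let $g^j\in\calG_j$ be the encoder's expert. It has at most $9n_j$ expected mistakes. When refinement is skipped, this holds because $M=n_j$ and so $|Z|\le\lceil n_j\rceil$. It follows that $\E\sum_t(g^j_t-g^{j-1}_t)^2=O(n_j)$. Take $\eta_j=\sqrt{(B_j+B_{j-1})/n_j}$. For large $C_1$, the first part of \eqref{eq:sum} shows that $\eta_j\le1/2$. Now apply \Cref{lem:chain} with $\Delta^j=g^j-g^{j-1}$, and then compare $g^J$ with $h$:
\[
\E\big[\loss_\Real(\calA)-\loss_\Real(h)\big]\le9n_J+O\Big(\sum_j\sqrt{n_jB_j}\Big)=O(\omega^3R).
\]
This holds for every fixed $h\in\calH$, and in particular for $h^\star$. \qed

\subsection{Proof of the lower bound in \Cref{thm:main}}\label{sec:lower}

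Fix $0<n\le T$, and put
\[
k=\lfloor pn\rfloor,\quad n'=\max\{1,\lfloor n/16\rfloor\},\quad\ell=\min\{n',L_k\},\quad r=\lfloor n'/\ell\rfloor,\quad\eps=\frac1{16\sqrt r}.
\]
By \Cref{lem:basic}(b) there is a $k$-veiled family of depth $\ell$. Draw a uniform member $(x_t,a_t)_{t\in[\ell]}$, and let $h\in\calH$ realize it. The sequence begins with $\ell$ blocks. Block $t$ consists of $r$ copies of $x_t$, whose labels independently equal $a_t$ with probability $(1+\eps)/2$. All later rounds use one fixed instance with independent uniform labels. On those rounds the learner and $h$ have the same expected loss.

Choose a uniform round $i$ from the blocks, and condition on $i\in\Real$. Its block $t$ is uniform. Let $S_0$ be the set of other blocks that contain a previewed round. Then
\[
\E|S_0|\le\frac{(n'-1)m}{T-1}\le\frac{pn}{16}<\frac{k+1}{16},
\]
so $|S_0|>k$ with probability at most $1/16$. Given $t$ and $|S_0|$, the set $S_0$ is uniform. If $|S_0|\le k$, extend it uniformly to a set $S\subseteq[\ell]\setminus\{t\}$ of size $\min\{k,\ell-1\}$. Otherwise draw such a set afresh. Then $(t,S)$ is a uniform query, independent of the member.

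Before round $i$ the learner sees fewer than $r$ labels from block $t$. Replace them by uniform signs. This changes the distribution of its input by at most $\frac12\sqrt{(1+\eps^2)^r-1}\le1/16$ in total variation. After this change, and when $|S_0|\le k$, its whole input can be simulated from the view at $(t,S)$. So by \Cref{lem:basic}(a), its prediction differs from $a_t$ with probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$.

The noise in round $i$ is independent of the prediction and of $a_t$. Hence such a prediction has expected excess loss $\eps$ over $h$, and any other prediction has excess loss zero. By \eqref{eq:comparator}, the expected regret is at least
\[
(1-p)\,\ell r\cdot\frac\eps8=\Omega(\ell\sqrt r)=\Omega\big(\sqrt{n\min\{n,L_k\}}\big).
\]
Some fixed sequence attains this average. Taking the supremum over $n$ completes the proof. \qed

\subsection{Consequences}\label{sec:cons}

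\begin{proof}[Proof of \Cref{cor:kappa}]
Split the supremum that defines $R$. The values $n<\kappa/p$ contribute $\min\{T,\kappa/p\}$. The values $\kappa/p\le n<8d/p$ contribute at most $\sqrt{8dL_\kappa/p}\le\sqrt{8dT}$. Larger values contribute at most $\sqrt{8dT}$ by \Cref{lem:basic}(c). Since $pT\ge L_\kappa\ge d$, we also have $R\ge\sqrt{dT}$ and $\kappa/p\le8T$. Thus $R=\Theta(\kappa/p+\sqrt{dT})$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:joint}]
Put $n_*=\min\{T,d/p\}$. The stated rate equals $\sqrt{dT}+\sqrt{n_*\min\{n_*,L\}}$. For the upper bound, use $L_k\le4L$ when $n<8d/p$, and $L_k\le8d$ otherwise.

For the lower bound we may assume $L\le T$. Let $b=\lfloor L/d\rfloor$, and let $\calT_{d,L}$ be the product of $d$ threshold classes, each on $2^b-1$ points. It has VC dimension $d$. It has $2^{db}$ hypotheses, so its Littlestone dimension is at most $L$. Form a family by concatenating one branch of the binary search tree of each factor, in all possible ways. If $S$ misses the factor containing $t$, then flipping the $t$th branching decision is a perfect matching of twins. This happens with probability at least $1-k/d$. Hence
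\begin{equation}\label{eq:product}
L_k(\calT_{d,L})\ge db\ge L/2\qquad\text{for all }k\le d/2.
\end{equation}
Now take $n=n_*/2$ and $n=T$ in the definition of $R$. For an arbitrary class of VC dimension one, take $n=1/(2p)$ and $n=T$.
\end{proof}

\begin{remark}
The intermediate dimensions can all matter. Let $d\le T$ be a power of two, and let $\ell_1\ge\ell_2\ge\ell_4\ge\dots\ge\ell_d\ge d$ be arbitrary. Embed the classes $\calT_{k,\ell_k}$ in one product of $d$ threshold classes and take their union. Its regret is $\approx\sqrt{dT}+\max_k\sqrt{n_k\min\{n_k,\ell_k\}}$, where $n_k=\min\{T,k/p\}$. The lower bound holds because the union contains each class. For the upper bound, combine their $O(\ln(ed))$ learners by exponential weights.
\end{remark}

\begin{proof}[Proof of \Cref{prop:secret}]
For each $\ell$, consider the vectors $\xi$ that have one sign $\xi_{t,S}$ for each $t\in[\ell]$ and each $S\subseteq\{t+1,\dots,\ell\}$ with $|S|\le d-1$. Position $j$ \emph{sees} the coordinate $(t,S)$ if $j>t$ and $j\notin S$. Let the instance $x_j(\xi)$ consist of $\ell$, $j$ and the coordinates of $\xi$ that $j$ sees. Let $y_j(\xi)=\prod_S\xi_{j,S}$. The hypothesis $h_\xi$ labels $x_j(\xi)$ by $y_j(\xi)$ for each $j\in[\ell]$, and labels all other instances $-1$. Let $\calH$ consist of these hypotheses, for all $\ell$ and $\xi$.

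Fix $\ell$ and take one sequence $(x_j(\xi),y_j(\xi))_j$ for each $\xi$. For a query $(t,S)$ with $|S|\le d-1$, flipping the coordinate $(t,S\setminus[t])$ is a perfect matching of twins. So $L_{d-1}=\infty$ and $\kappa(\calH)\ge d$.

Suppose that $h_\xi$ and $h_{\xi'}$ have $d$ common positive points, at positions $j_1<\dots<j_d$. Every coordinate $(t,S)$ with $t<j_1$ is seen by one of these positions. Hence \emph{the two hypotheses agree on all instances at positions before $j_1$}.

If $d+1$ points were shattered, one hypothesis would be positive on all of them, so their positions would be distinct. Another would be positive on exactly the last $d$. This is a contradiction, so $\VC(\calH)\le d$.

Finally, suppose that $\calH$ contains a product of two classes of Littlestone dimension at least $d$. The all-positive branches of their trees give disjoint sets $A$ and $B$ of $d$ points each. Some hypothesis is positive on $A\cup B$. By symmetry, assume that the point $u\in A\cup B$ of least position lies in $A$. Since $u$ is a node of the first tree, another hypothesis is negative on $u$ and positive on $B$. This is again a contradiction.
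\end{proof}

\section{Real-Valued Prediction}\label{sec:real}

\subsection{Proof of \Cref{thm:real}}

For the lower bound, apply the construction of \Cref{sec:lower} to $\calF_\gamma$; if $L_k=0$ there is nothing to prove. Present a triple $(x,u,v)$ as the instance $x$, with label $u$ in place of $-1$ and $v$ in place of $+1$. Projecting a prediction onto $[u,v]$ does not increase its loss. A prediction in $[u,v]$ is the mean of a random choice between $u$ and $v$, and its loss is $v-u\ge\gamma$ times the error probability of that choice. In the filler rounds use uniform labels in $\{0,1\}$, so that every prediction has expected loss $1/2$. The same calculation now gives regret $\Omega(\gamma R(\calF_\gamma,T,p))$.

For the upper bound, fix $f\in\calF$, and put $R=1+R^{\rm abs}$ and $\Lambda=\ln(eT^2)$. For $\tau>0$ and $z\in\mathbb R^T$, define
\[
\Phi_\tau(z)=\sum_t\min\{z_t^2/\tau,\ |z_t|\}.
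\]

\paragraph{Stage 1: one margin.}
Fix $\tau>0$ and $0<\gamma\le1$, and put $n'=2R/\min\{\gamma^2/\tau,\gamma\}$ and $n=n'\Lambda^2/c_0$. We specify an expert $g$, with advice of length $O(\Lambda^2R/\tau)$, such that $|g_t-f(x_t)|<\gamma$ in all but $3n$ rounds in expectation. If $n\ge T$, a constant expert works. Otherwise let $k=\lfloor pn'\rfloor$. Since $\gamma n'>R$, the definition of $R^{\rm abs}$ gives
\[
L_k(\calF_\gamma)\le\frac{R^2}{\gamma^2n'}\le\frac R\tau.
\]

The items of round $t$ are the triples $(x_t,u,v)$ on which $f$ is defined. There are at most $T^2$ items in all. Run the proof of \Cref{lem:refine} on these items, with size bound $T^2$, target $n$ and spread $n/\Lambda$. To draw a hint, the encoder selects its round from the preview stream according to the marginal of $w$, and then draws the item within that round. It draws the other items directly from $w$. The advice lists all sampled items in order, with their rounds, values $u,v$, labels and roles. This costs $O(\Lambda)$ per item.

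The edge and the number of preview entries are bounded as in that proof. There are $O(\Lambda)$ steps, so the advice has length $O(\Lambda^2L_k)$ when $L_k\ge1$. When $L_k=0$, the map $P$ of \Cref{lem:basic}(d) already has the correct sign on every item. We then use it as the score, with no advice.

In round $t$ the expert computes the score of every triple $(x_t,u,v)$ with $v-u\ge\gamma$. A positive score is a win for $v$, and a negative score is a win for $u$. The expert outputs a grid value that wins all its comparisons, or $0$ if there is none. If all items of the round have the correct sign, then $f(x_t)$ is such a winner, and no value at distance at least $\gamma$ from it can be one. By \Cref{lem:boost}, this holds in all but $3n$ rounds in expectation.

\paragraph{Stage 2: all margins.}
Let $g^{(i)}$ be the expert from Stage 1 for $\gamma_i=2^{-i}$, where $1\le i\le I=\lceil\log_2T\rceil$. Put $\bar g^{(0)}=0$. Let $\bar g^{(i)}_t$ be the point closest to $g^{(i)}_t$ within distance $3\gamma_i$ of $\bar g^{(i-1)}_t$.

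If the first $i$ experts are accurate in round $t$, then $\bar g^{(i)}_t=g^{(i)}_t$. If $i$ is the first inaccurate one, then
\[
|\bar g^{(I)}_t-f(x_t)|\le2\gamma_i+3\sum_{j\ge i}\gamma_j\le8\gamma_i.
\]
If all are accurate, then $\bar g^{(I)}_t=f(x_t)$, since both lie on the grid. Summing over $i$, we obtain a family $\calG_\tau$ containing an expert $g^\tau$ such that
\[
\ln|\calG_\tau|=O(\Lambda^3R/\tau),\qquad\E\,\Phi_\tau(g^\tau-f)=O(\Lambda^3R).
\]

\paragraph{Stage 3: aggregation.}
Let $\tau_j=T/2^j$ for $0\le j\le J=\lceil2\log_2T\rceil$. For $\tau_0=T$ use the constant expert $0$, which satisfies both bounds above. Let $\calD_j$ consist of the differences between members of $\calG_{\tau_j}$ and $\calG_{\tau_{j-1}}$, clipped to $[-\tau_j,\tau_j]$. Apply \Cref{lem:chain} with $\eta_j=1/2$.

Let $z^j=g^{\tau_j}-g^{\tau_{j-1}}$, and let $\Delta^j$ be its clipped version. We have $\Phi_\tau(z+z')\le4\Phi_\tau(z)+4\Phi_\tau(z')$ and $\Phi_\tau\le2\Phi_{2\tau}$. Hence $\E\,\Phi_{\tau_j}(z^j)=O(\Lambda^3R)$. Both $\sum_t(\Delta^j_t)^2/\tau_j$ and the clipping error $\sum_t|z^j_t-\Delta^j_t|$ are at most $\Phi_{\tau_j}(z^j)$. So each level adds $O(\Lambda^3R)$ to the expected regret against $g^{\tau_J}$. Finally,
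\[
\sum_t|g^{\tau_J}_t-f(x_t)|\le\Phi_{\tau_J}(g^{\tau_J}-f)+T\tau_J,
\]
and $T\tau_J\le1$. The expected regret against $f$ is therefore $O(\Lambda^4R)$. \qed

\subsection{Proof of \Cref{cor:fat}}

Let $\calF$ be the rounded class. Margins $\gamma<2/T$ contribute at most $2$ to $R^{\rm abs}$. For larger $\gamma$, a set of triples shattered by $\calF_\gamma$ gives a set that the original class shatters with margin $\gamma/4$ around the midpoints. So $d_\gamma:=\VC(\calF_\gamma)\le(4/\gamma)^\alpha$. By \Cref{lem:basic}(c),
\[
\gamma R(\calF_\gamma,T,p)=O\big(\gamma\min\{T,\ d_\gamma/p+\sqrt{d_\gamma T}\}\big).
\]
Maximizing over $\gamma$ gives the upper bound, with a constant that depends on $\alpha$.

For the lower bound, take the functions $(j,x)\mapsto j^{-1/\alpha}\mathbf 1\{x\le\beta_j\}$ on $\mathbb N\times[0,1]$, where the thresholds $\beta_j$ are arbitrary. This class has $\fat_\gamma\le\gamma^{-\alpha}$. Its first factor forces regret $\Omega(\sqrt T+1/p)$. After rounding, its first $2m$ factors have height at least $\gamma=(2m)^{-1/\alpha}-1/T$. If $\gamma>0$, then \eqref{eq:product} gives $L_m(\calF_\gamma)=\infty$. In either case $R^{\rm abs}\ge T(2m)^{-1/\alpha}-1$. \qed

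{\small
\begin{thebibliography}{AHHM21}
\setlength{\itemsep}{0pt}

\bibitem[AB26]{AB26} S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

\bibitem[ABD+21]{ABD21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem[AFGS22]{AFGS22} C.~J. Argue, A.~Frieze, A.~Gupta, and C.~Seiler. Learning from a sample in online algorithms. In \emph{NeurIPS}, 2022.

\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[BCC+25]{BCC25} M.~Bernasconi, A.~Celli, R.~Colini-Baldeschi, F.~Fusco, S.~Leonardi, and M.~Russo. Online learning in the random order model. arXiv:2510.02820, 2025.

\bibitem[BK25]{BK25} M.~Blanchard and S.~Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

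\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[BSR26]{BSR26} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

\bibitem[CHMS25]{CHMS25} Z.~Chase, S.~Hanneke, S.~Moran, and J.~Shafer. Optimal mistake bounds for transductive online learning. In \emph{NeurIPS}, 2025.

\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[DMY16]{DMY16} O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. In \emph{NeurIPS}, 2016.

\bibitem[DS14]{DS14} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem[FS97]{FS97} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55, 1997.

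\bibitem[GHMS23]{GHMS23} S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty. Adversarial resilience in sequential prediction via abstention. In \emph{NeurIPS}, 2023.

\bibitem[HJMR10]{HJMR10} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inf. Theory}, 56, 2010.

\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone, and M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[HMS23]{HMS23} S.~Hanneke, S.~Moran, and J.~Shafer. A trichotomy for transductive online learning. In \emph{NeurIPS}, 2023.

\bibitem[ISN87]{ISN87} M.~Ito, A.~Saito, and T.~Nishizeki. Secret sharing scheme realizing general access structure. In \emph{IEEE Globecom}, 1987.

\bibitem[KNR20]{KNR20} H.~Kaplan, D.~Naori, and D.~Raz. Competitive analysis with a sample and the secretary problem. In \emph{SODA}, 2020.

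\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[LS26]{LS26} R.~Livni and S.~Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

\bibitem[Ser03]{Ser03} R.~Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 4, 2003.

\bibitem[Sim97]{Sim97} H.~U. Simon. Bounds on the number of examples needed for learning functions. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem[VSGR26]{VSGR26} S.~Voitovych, A.~Shetty, N.~Golowich, and A.~Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

\end{thebibliography}
}

\end{document}
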